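# A Short Proof of the Error and Privacy Bounds for Federated Vector Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zhu (2026) analyse a noisy Riemannian gradient method that estimates the low-rank component shared by several vector autoregressions under a privacy constraint. We give a short, self-contained proof of their main theorem. Both nonlinear steps of the method are tangent projections, and one matrix identity controls both. The argument also gives an operator-norm bound and removes the number of clients from the heterogeneity error. The privacy assertion needs a bound on the aggregate noise, which the original proof uses but its statement omits. We prove the assertion under such a bound and show that it fails as printed.

## 1 Introduction

Regional agencies often hold short multivariate time series that have similar dynamics but cannot be shared. Federated learning lets them fit a common model by exchanging gradients, and differential privacy (DP) limits what the gradients reveal (Dwork and Roth, 2014). Serial dependence makes this harder, because one altered shock changes every later observation.

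For independent measurements, Wei et al. (2016) analysed Riemannian gradient descent for low-rank recovery, and Zha (2024) made it private by adding Gaussian noise in the tangent space. Chen and Zhu (2026) use such an iteration for federated vector autoregressive (VAR) models. Their main result, Theorem 1, bounds the error of the shared component and gives a privacy guarantee. Fan et al. (2026) have since treated a richer model with a different algorithm. We know of no second proof of the theorem.

The original proof splits each update into four terms, and the first of these into three more. It imports a curvature bound from Wei et al. (2016) and a perturbation bound from Shen et al. (2025). It also bounds impulse responses by contour integration and runs a joint induction on error and sensitivity. Nearly twenty lemmas support it. Our proof uses four short lemmas and simplifies the argument in three ways.

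(i) Truncating a singular value decomposition is a tangent projection at the *new* iterate. One identity, applied twice, therefore replaces the term-by-term analysis and both imported bounds.

(ii) One pooled Hanson–Wright estimate handles the design, the innovations and the heterogeneity. Impulse responses are bounded from the stationary covariance alone.

(iii) Privacy is separated from convergence. It needs only a crude bound on the size of the iterates.

We keep Chen and Zhu's ideas of writing sample moments as quadratic forms in the innovations and of tracing a changed innovation through the system. Spectral bounds for such forms go back to Basu and Michailidis (2015). The first-order agreement of truncation with tangent projection is well known (Vu et al., 2020), and Cai et al. (2026), among others, use spectral-type norms to avoid factors of the rank. The martingale bound on the privacy loss is standard (Feldman and Zrnic, 2020; Whitehouse et al., 2022).

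Section 2 describes the model and the method. Section 3 states the results and compares them with the original, and Section 4 concludes. The Appendix contains all proofs.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{SVD}_r$ for rank-$r$ truncation. For a matrix $B$ of rank at most $r$, let $P_B$ and $Q_B$ be the orthogonal projectors onto its column and row spaces. The tangent projection at $B$ is
$$\mathcal P_B(Y)=Y-(I-P_B)Y(I-Q_B)=P_BY+(I-P_B)YQ_B .$$
It fixes $B$ and satisfies $\|\mathcal P_B(Y)\|_F\le\min\{\|Y\|_F,\sqrt{2r}\|Y\|\}$.

## 2 Methodology

### 2.1 Model Setting

Client $k\in\{1,\dots,K\}$ observes the $d$-dimensional series
$$y_{k,t}=A_k^*x_{k,t}+\epsilon_{k,t},\qquad x_{k,t}=(y_{k,t-1}^\top,\dots,y_{k,t-p}^\top)^\top,\qquad 1\le t\le T_k .$$
Here $A_k^*=[A_{k,1}^*,\dots,A_{k,p}^*]=A^*+\Delta_k^*$ with $\|\Delta_k^*\|\le\zeta$. The shared matrix $A^*$ has rank $r$ and smallest nonzero singular value $\sigma_*$. Put $T=\sum_kT_k$ and $L=\log T$.

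### 2.2 Federated Learning via Multiple Clients

Stage I estimates $A^*$ from the local gradients $G_k(A)=2T_k^{-1}\sum_t(Ax_{k,t}-y_{k,t})x_{k,t}^\top$. Given a rank-$r$ input $A^{(0)}$, it computes for $0\le n<N$
$$Z_k^{(n)}=\mathcal P_{A^{(n)}}\big(G_k(A^{(n)})+W_k^{(n)}\big),\qquad A^{(n+1)}=\mathrm{SVD}_r\Big(A^{(n)}-\rho\sum_k\frac{T_k}{T}Z_k^{(n)}\Big),\tag{1}$$
and returns $\widehat A=A^{(N)}$. All noise entries are independent, and those of $W_k^{(n)}$ are centred Gaussian with standard deviation $\sigma_k^{(n)}$. The *transcript* is the collection of all messages $Z_k^{(n)}$.

In Stage II, client $k$ obtains $\widehat\Delta_k$ from $N_l$ steps of FISTA (Beck and Teboulle, 2009) on
$$f_k(\Delta)=T_k^{-1}\sum_t\|y_{k,t}-(\widehat A+\Delta)x_{k,t}\|^2+\varpi_k\sum_{i,j}|\Delta_{ij}|.$$
It starts at zero and uses step size $1/(2\|S_k\|)$, where $S_k=T_k^{-1}\sum_tx_{k,t}x_{k,t}^\top$.

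## 3 Theoretical Analysis

### 3.1 Assumptions

**Assumption 1 (Stationarity).** Each $\mathcal A_k(z)=I-\sum_jA_{k,j}^*z^j$ is invertible for $|z|\le1$, and $y_{k,t}$ is the stationary solution.

**Assumption 2 (Sub-Gaussian innovations).** We have $\epsilon_{k,t}=\Sigma_k^{1/2}\eta_{k,t}$ with $\Sigma_k\succ0$ and i.i.d. vectors $\eta_{k,t}$. Their coordinates are independent, centred, of unit variance and $\sigma^2$-sub-Gaussian. In particular $\sigma\ge1$.

Define
$$C_k=\lambda_{\max}(\Sigma_k)\max_{|z|=1}\|\mathcal A_k(z)^{-1}\|^2,\qquad c_k=\frac{\lambda_{\min}(\Sigma_k)}{\max_{|z|=1}\|\mathcal A_k(z)\|^2},\qquad\kappa_k=\frac{C_k}{c_k}.$$
Let $C=\max_kC_k$, $c=\min_kc_k$, $\kappa=C/c$ and $\Lambda=\max_k\lambda_{\max}(\Sigma_k)$. These are Chen and Zhu's $C^{\max}_{\epsilon,\mathcal A}$, $c^{\min}_{\epsilon,\mathcal A}$, $\kappa_{\epsilon,\mathcal A}$ and $\Lambda_{\epsilon,\max}$.

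Fix any $a\ge1$. The letter $b$ denotes large constants depending only on $a$. Constants in $\lesssim$ and $\asymp$ may also depend on upper bounds for $\kappa$, $\sigma$, $1/\sigma_*$ and $1/\Lambda$. They never depend on $d,p,r,K,T_k,\zeta$ or the privacy parameters.

The hidden constants of the original proof depend on these four quantities too. It absorbs $\kappa$ and $\sigma$ into the iteration count and sample size, and it uses $1\lesssim\sqrt r(\sigma_*+\zeta)$ and $\sqrt\Lambda\lesssim\Lambda$ in the sensitivity bound.

### 3.2 Federated Error Bounds

Let $\mathcal I$ be a set of $m\ge1$ sensitive coordinates, and let $\varepsilon>0$ and $0<\delta<1$. The data set $\mathcal D$ consists of all initial values and innovations. As in Chen and Zhu's proof, each pair $(k,t_0)$ has a *neighbour* $\mathcal D'$. It is formed by replacing $\epsilon_{k,t_0,\mathcal I}$ with an independent copy and regenerating the series.

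**Definition 1 (Selective federated DP).** Stage I is $(\varepsilon,\delta)$-DP on $\mathcal I$ with probability $1-\pi$ if the following holds with probability at least $1-\pi$ over the data and the copies. For every neighbour and every measurable set $O$ of transcripts,
$$\mathbb P_{\mathcal D}(O)\le e^\varepsilon\,\mathbb P_{\mathcal D'}(O)+\delta,\tag{2}$$
and likewise with $\mathcal D$ and $\mathcal D'$ exchanged. The probabilities in (2) are over the Gaussian noise only.

This is a form of the random DP of Hall et al. (2011). Put $\ell=\sqrt{\log(1.25L/\delta)}$. Chen and Zhu's sensitivity scale and privacy error are
$$\xi_k=\frac{\sqrt{Cr}\,(\sigma_*+\zeta)\sigma^2\Lambda p\sqrt{(pd+L)(m+L)}}{T_k},$$
$$\mathsf{Error}_{\rm DP}=\frac{\sigma^2r(\sigma_*+\zeta)p\Lambda}{\sqrt C}\cdot\frac{L\ell}{\varepsilon}\cdot\frac{\sqrt{K(m+L)}\,(pd+L)}{T}.$$
We measure the aggregate noise and the total perturbation by
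$$\tau=\frac1{CT}\max_n\Big\{\sum_k(T_k\sigma_k^{(n)})^2\Big\}^{1/2},\qquad \nu=\sigma^2\sqrt{\frac{pd}{T}}+\zeta+\tau\sqrt{pd+L}.$$
If $\sigma_k^{(n)}\asymp\xi_kL\ell/\varepsilon$, substitution gives $\tau\sqrt{r(pd+L)}\asymp\mathsf{Error}_{\rm DP}$ with the same constants.

**Theorem 1 (Private representation learning).** Let Assumptions 1 and 2 hold, let $\rho=2/(c+3C)$, and let $\|A^{(0)}-A^*\|\le\sigma_*/(128\kappa)$. Suppose that
$$N\asymp L,\qquad \sigma_k^{(n)}\asymp\xi_kL\ell/\varepsilon,\qquad T\gtrsim p^2d,$$
with sufficiently large constants chosen in this order.

(a) With probability at least $1-e^{-apd}-T^{-a}$,
$$\|\widehat A-A^*\|_F\lesssim\kappa\Big(\sigma^2\sqrt{rpd/T}+\sqrt r\,\zeta+\mathsf{Error}_{\rm DP}\Big).$$
If $\nu\le\sigma_*/(b\kappa^2)$, then on the same event $\|\widehat A-A^*\|\le b\kappa\nu$ and $\|\widehat A-A^*\|_F\le b\kappa\sqrt r\,\nu$.

(b) If $\varepsilon\le N$ and
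$$\tau^2\{pd+\log(T/\delta)\}\le1,\tag{3}$$
then Stage I is $(\varepsilon,\delta)$-DP on $\mathcal I$ with probability $1-T^{-a}$.

The theorem compares with the original as follows.

(i) *Error bound.* Part (a) contains the original bound. Chen and Zhu's initial Frobenius radius is $(3\kappa+1)\sigma_*/\{20(6\kappa+1)^2\}\le\sigma_*/(240\kappa)$. Their heterogeneity term is $\sqrt rK\zeta$, and we do not need their condition on $KC\zeta$. Their induction requires $\sqrt r\,\nu$ to be at most a small multiple of $\sigma_*/\kappa^2$. In that range our constant depends only on $a$, so the explicit factor $\kappa$ is retained.

(ii) *Sample size.* Their printed condition includes
$$T\gtrsim\frac{\sigma^2(\sigma_*+\zeta)\Lambda}{\varepsilon\sqrt C}\sqrt{Km\log(1.25/\delta)}\;rp^2d .\tag{4}$$
For bounded $\varepsilon$ this implies $T\gtrsim p^2d$, because $C\le\kappa\Lambda$ by Lemma 3. Their proof invokes $T\gtrsim p^2d$ in all cases.

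(iii) *Noise level.* Their statement prints $\ell^2$ in the noise level, while their proof and $\mathsf{Error}_{\rm DP}$ use $\ell$. Our argument covers both choices. It gives error $\lesssim\kappa\sqrt r\,\nu$ for any noise level, and (b) allows any larger noise satisfying (3).

(iv) *Privacy conditions.* The two conditions in (b) are not printed in the original. The first is the range of the classical Gaussian mechanism at level $\varepsilon/N$, which their proof applies in each round. For $\delta\ge T^{-a}$, condition (3) holds once $\mathsf{Error}_{\rm DP}$ is at most a small multiple of $\sqrt r$. Their induction needs the stronger bound in (i), which is (4) with its factors of $\log T$ restored. If (3) is assumed with $\log T$ in place of $\log(T/\delta)$, our proof gives (2) with $\delta+T^{-a}$, for every $\delta$.

Some such correction is unavoidable.

**Proposition 1.** Let $K=d=p=r=m=1$ and $\zeta=0$, and let $y_t=y_{t-1}/2+\epsilon_t$ with standard normal innovations. Take $A^{(0)}=1/2$, $\varepsilon=L^{3/4}/T$ and $\delta=T^{-2}$. Use $\rho$ and $N$ from Theorem 1 and either noise level in (iii), constant across rounds. All printed hypotheses of Chen and Zhu's Theorem 1 hold for large $T$, yet (2) fails with probability tending to one.

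For completeness we include the step from Stage I to the personalized estimator. It is the standard lasso argument, as in Chen and Zhu's Theorem 2, and it is not used in proving Theorem 1.

**Theorem 2 (Personalized refinement).** Let Assumptions 1 and 2 hold with $pd\ge2$, and fix $k$. Suppose that $\sum_{i,j}|(\Delta_k^*)_{ij}|^q\le s_q$ for some $q\in[0,1)$, with $0^0=0$, and that $\|\Delta_k^*\|_F\le\phi$. Let $T_k\gtrsim p^2d$ and $\varpi_k\asymp\sigma^2C_k\sqrt{\log(pd)/T_k}$ with sufficiently large constants, and put
$$\mathsf{Error}_\Delta=\sqrt{\kappa_k}\,\|\widehat A-A^*\|_F+\sqrt{s_q}\,(\varpi_k/c_k)^{1-q/2}.$$
If $N_l\gtrsim\sqrt{\kappa_k}\,\phi/\mathsf{Error}_\Delta$, then $\|\widehat\Delta_k-\Delta_k^*\|_F\lesssim\mathsf{Error}_\Delta$ with probability at least $1-e^{-apd}-(pd)^{-a}$.

## 4 Conclusion and Discussion

A least-squares gradient step multiplies the error on the right, so it respects any splitting of the error on the left. In a norm adapted to the column space of $A^*$, Stage I is therefore a linear contraction with two quadratic corrections of the same form.

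As in the original work, privacy holds with high probability over the data and treats $A^{(0)}$ as a fixed input. A worst-case guarantee would need a change such as gradient clipping. An initial value computed from the protected data would need its own privacy budget.

## Appendix

Section S.1 lists the standard facts we use, and Section S.2 states four lemmas. Section S.3 proves the results of Section 3, and Section S.4 proves the lemmas.

### S.1 Notation and Preliminaries

**(F1) Hanson–Wright inequality** (Rudelson and Vershynin, 2013, Theorem 1.1). Let $\eta$ have independent, centred, $\sigma^2$-sub-Gaussian coordinates. For any matrix $Q$ and $t>0$, with probability at least $1-2e^{-t}$,
$$|\eta^\top Q\eta-\mathbb E\,\eta^\top Q\eta|\le b\sigma^2\big(\|Q\|_F\sqrt t+\|Q\|t\big).$$
We let $\eta$ list all coordinates of all $\eta_{k,t}$, and take $Q=J_1^\top J_2$, where $J_1$ and $J_2$ have finitely many square-summable rows. The inequality extends to this case, since truncating $\eta$ increases neither norm of $Q$ and the truncated forms converge in $L^1$.

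Taking $J_1=J_2$ gives a norm bound. If $z=J_1\eta\in\mathbb R^n$ has covariance at most $vI$, then $\|z\|\le b\sigma\sqrt{v(n+t)}$ with the same probability.

**(F2) Nets** (Vershynin, 2018, Sections 4.2 and 4.4). The unit sphere of $\mathbb R^n$ has a $1/4$-net of at most $9^n$ points. For any matrix $Z$, $\|Z\|\le2\max v_1^\top Zv_2$ over two such nets.

**(F3) Gaussian matrices** (Davidson and Szarek, 2001, Theorem II.13). A standard Gaussian $d\times pd$ matrix has norm at most $2\sqrt{pd}+\sqrt{2t}$ with probability at least $1-e^{-t}$.

**(F4) Linear algebra** (Stewart and Sun, 1990). $\mathrm{SVD}_r(Y)$ is a best rank-$r$ approximation of $Y$ in operator norm. Orthogonal projectors of equal rank satisfy $\|P'-P\|=\|(I-P')P\|$.

Let $P=P_{A^*}$ and define the norm
$$\|Z\|_\diamond=\|PZ\|+\|(I-P)Z\|.$$
Then $\|Z\|\le\|Z\|_\diamond\le2\|Z\|$ and $\|ZM\|_\diamond\le\|Z\|_\diamond\|M\|$.

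Let $F_k$ be the companion matrix, so that $x_{k,t+1}=F_kx_{k,t}+(\epsilon_{k,t}^\top,0)^\top$. Finally, put
$$S=\frac1T\sum_{k,t}x_{k,t}x_{k,t}^\top,\qquad H=\frac1T\sum_{k,t}(y_{k,t}-A^*x_{k,t})x_{k,t}^\top,\qquad W^{(n)}=\sum_k\frac{T_k}TW_k^{(n)}.$$

### S.2 Primary Lemmas

The first two lemmas are deterministic. The last two use Assumptions 1 and 2.

**Lemma 1 (Tangent projection).** For every $B$ of rank $r$ and every $Y$,
$$\|\mathcal P_B(Y)-A^*\|_\diamond\le\|Y-A^*\|_\diamond+\frac{2\|B-A^*\|\,\|Y-B\|}{\sigma_*}.$$

**Lemma 2 (Perturbed iteration).** Let $0<\gamma\le1$, $\|M\|\le1-\gamma$ and $\|E_n\|\le\chi$. Let $A_0$ have rank $r$ with $\|A_0-A^*\|\le\gamma\sigma_*/64$, and set
$$Y_n=A^*+(A_n-A^*)M+E_n,\qquad A_{n+1}=\mathrm{SVD}_r\big(\mathcal P_{A_n}(Y_n)\big).$$

(a) We have $\|A_n\|_F\le3\sqrt r\,(\|A^*\|+\chi)/\gamma$.

(b) If $\chi\le\gamma^2\sigma_*/128$, then $\|A_n-A^*\|\le2(1-\gamma/2)^n\|A_0-A^*\|+4\chi/\gamma$.

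**Lemma 3 (Covariances and impulse responses).** For every $k$ and every finitely supported sequence of vectors $(v_t)$,
$$c\sum_t\|v_t\|^2\le\operatorname{var}\Big(\sum_tv_t^\top y_{k,t}\Big)\le C\sum_t\|v_t\|^2.\tag{S.1}$$
Moreover $c\le\Lambda\le C$, $\ \sup_{j\ge0}\|F_k^j\|\le\sqrt\kappa$, and $\sum_{j\ge0}\|F_k^j\|\le2p\kappa^{3/2}$.

**Lemma 4 (Pooled concentration).** If $pd\le u\le T/p$, then with probability at least $1-e^{-u}$,
$$\|S-\mathbb ES\|\le bC\sigma^2\sqrt{pu/T},\qquad\|H-\mathbb EH\|\le bC\sigma^2(1+\zeta\sqrt p)\sqrt{u/T}.$$

### S.3 Proofs of Main Results

**Proof of Theorem 1.** The weighted sum of the local gradients at $A$ is $2(A-A^*)S-2H$. Hence (1) is the iteration of Lemma 2 with
$$M=I-2\rho S,\qquad E_n=\rho\,(2H-W^{(n)}),$$
and $\rho\le1/C$. Put $\gamma=1/(2\kappa)$. Whenever $\frac c2I\preceq S\preceq\frac{3C}2I$, the choice of $\rho$ gives $\|M\|\le1-\rho c\le1-\gamma$.

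Lemma 3 gives $cI\preceq\mathbb ES\preceq CI$ and $\|\mathbb EH\|\le C\zeta$. It also gives $\|A^*\|\le\sqrt\kappa+\zeta$, because $A_k^*$ is the first block row of $F_k$.

Since $L\le\sqrt T$, a large constant in $T\gtrsim p^2d$ makes $p(pd+L)/T$ as small as we wish. It also ensures $L\ge2$ and $2N\le T$. So for $pd\le u\le a(pd+L)$, Lemma 4 gives, with probability at least $1-e^{-u}$,
$$\|S-\mathbb ES\|\le c/4,\qquad\|H\|\le bC\big(\zeta+\sigma^2\sqrt{u/T}\big).\tag{S.2}$$
The entries of $W^{(n)}$ are i.i.d. Gaussian with standard deviation at most $C\tau$. By (F3), with probability at least $1-\beta$,
$$\max_{n<N}\|W^{(n)}\|\le3C\tau\sqrt{pd+\log(N/\beta)}.\tag{S.3}$$

*Part I (Error bound).* Take $u=apd$ and $\beta=T^{-a}$. Then Lemma 2 applies with $\chi=b\nu$.

Suppose first that $\chi\le\gamma^2\sigma_*/128$, which holds when $\nu\le\sigma_*/(b\kappa^2)$ for a larger $b$. Lemma 2(b) gives
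$$\|\widehat A-A^*\|\le e^{-N/(4\kappa)}\sigma_*/\kappa+b\kappa\nu .$$
For $N\ge2\kappa L$, the first term is at most $(1+\zeta)/\sqrt T\le\nu$. The Frobenius bound follows because $\widehat A-A^*$ has rank at most $2r$.

Otherwise $\nu\gtrsim1$, so $\|A^*\|\le\sqrt\kappa+\zeta\lesssim\nu$. Lemma 2(a) then gives $\|\widehat A-A^*\|_F\lesssim\kappa\sqrt r\,\nu$. This proves (a).

*Part II (Sensitivity).* Write $h$ for the change of innovation that defines a neighbour. Apply (S.2) with $u=pd+aL$, and apply the norm bound in (F1) to the at most $4T$ lag vectors, sensitive innovations and copies. With probability at least $1-T^{-a}$, (S.2) holds and
$$\max_{k,\ t\le T_k+1}\|x_{k,t}\|\le b\sigma\sqrt{C(pd+L)},\qquad\|h\|\le b\sigma\sqrt{\Lambda(m+L)}\ \text{ for every neighbour}.$$
Fix such data and a neighbour at $(k,t_0)$. From now on only the Gaussian noise is random.

The difference $x'_{k,t}-x_{k,t}$ vanishes for $t\le t_0$ and equals $F_k^{t-t_0-1}(h^\top,0)^\top$ afterwards. Lemma 3 therefore gives
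$$\max_{t\le T_k+1}\|x'_{k,t}\|\lesssim\sigma\sqrt{C(pd+L)},\qquad\sum_t\|x'_{k,t}-x_{k,t}\|\lesssim p\|h\|.$$
Now $y_{k,t}$ is a block of $x_{k,t+1}$, and $y'x'^\top-yx^\top=(y'-y)x'^\top+y(x'-x)^\top$. So each of $\sum_tx_{k,t}x_{k,t}^\top$ and $\sum_ty_{k,t}x_{k,t}^\top$ changes in Frobenius norm by at most
$$\Xi\lesssim\sigma^2p\sqrt{C\Lambda(pd+L)(m+L)}.$$
In particular $\Xi/T\lesssim Cp(pd+L)/T$, so we may assume $\Xi/T\le c/4$. Both data sets then satisfy $\frac c2I\preceq S\preceq\frac{3C}2I$ and $\|H\|\lesssim C(1+\zeta)$.

Run Stage I on either data set. By (3) and (S.3) with $\beta=\delta/2$, we have $\max_n\|E_n\|\lesssim1+\zeta$ with probability at least $1-\delta/2$. On this event Lemma 2(a) gives $\|A^{(n)}\|\lesssim\sqrt r(1+\zeta)$. Hence, for all $n<N$,
$$\|G_k(A^{(n)})-G_k'(A^{(n)})\|_F\le2(1+\|A^{(n)}\|)\,\Xi/T_k\lesssim\xi_k.\tag{S.4}$$
The constant here does not depend on the constant in the noise level.

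*Part III (Privacy).* It suffices to treat the unprojected messages $G_j(A^{(n)})+W_j^{(n)}$, since they determine the iterates and the transcript. Put
$$w_n=W_k^{(n)}/\sigma_k^{(n)},\qquad D_n=\{G_k(A^{(n)})-G_k'(A^{(n)})\}/\sigma_k^{(n)}.$$
Under $\mathcal D$, the log-likelihood ratio of these messages is
$$X+V/2,\qquad\text{where } X=\sum_n\langle D_n,w_n\rangle,\quad V=\sum_n\|D_n\|_F^2.\tag{S.5}$$
Let $v=\varepsilon^2/(8N\ell^2)$. Since $\varepsilon\le N$ and $\ell^2\ge\log(2/\delta)$, we have $v\le\varepsilon$. For a large enough noise constant, (S.4) gives $\mathbb P_{\mathcal D}(V>v)\le\delta/2$.

Each $D_n$ is determined by earlier rounds, so successive conditioning gives $\mathbb E\,e^{\lambda X-\lambda^2V/2}=1$ for every $\lambda$. Markov's inequality with $\lambda=\varepsilon/(2v)$ yields
$$\mathbb P_{\mathcal D}(X>\varepsilon/2,\ V\le v)\le e^{-\varepsilon^2/(8v)}=e^{-N\ell^2}\le\delta/2.$$
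Thus the likelihood ratio exceeds $e^\varepsilon$ with probability at most $\delta$, which gives (2). Part II covers both data sets, so the reverse inequality follows in the same way. ∎

**Proof of Proposition 1.** Condition (4) reads $T\gtrsim TL^{-1/4}$, which holds for large $T$. The other printed hypotheses are immediate. The noise level $s$ satisfies $s\gtrsim L^{7/4}\to\infty$, and projection and truncation are almost surely the identity.

Resample $\epsilon_{T-1}$. The laws of $T(H'-H)$ and of
$$\theta=2\rho T(S'-S)=2\rho\,(y_{T-1}'^{\,2}-y_{T-1}^2)$$
do not depend on $T$. Also $\theta\ne0$ almost surely, and $H=O_P(1)$. Since $A^{(1)}-1/2=\rho(2H-sw_0)$, the quantities in (S.5) satisfy
$$TD_0=o_P(1),\qquad TD_1=\theta w_0+o_P(1),$$
with remainders that depend only on the data.

Given the data, let $O$ be the event that $w_0$ and $\operatorname{sign}(\theta)w_1$ both lie in $[\sqrt L/2,\sqrt L]$. It is determined by the first two messages, and $\mathbb P_{\mathcal D}(O)=T^{-1/4+o(1)}$. On $O$, the log-likelihood ratio of these two messages is at least $\{|\theta|L/4-o_P(\sqrt L)\}/T$. This exceeds $2\varepsilon$ with probability tending to one over the data, and then
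$$\mathbb P_{\mathcal D}(O)-e^\varepsilon\mathbb P_{\mathcal D'}(O)\ge(1-e^{-\varepsilon})\mathbb P_{\mathcal D}(O)=T^{-5/4+o(1)}>\delta.\qquad∎$$

**Proof of Theorem 2.** Apply Lemma 4 to client $k$ alone with $u=apd$. Apply (S.6) below to that client's innovations, with coordinate vectors and $u=a\log(pd)$. With the stated probability, $\frac{c_k}2I\preceq S_k\preceq\frac{3C_k}2I$ and every entry of $T_k^{-1}\sum_t\epsilon_{k,t}x_{k,t}^\top$ has modulus at most $\varpi_k/2$.

Let $\Delta_k^*+U$ minimize $f_k$, and put $E=\widehat A-A^*$. Expanding $f_k(\Delta_k^*+U)\le f_k(\Delta_k^*)$ and using $|x|+|y|-|x+y|\le2\min\{|x|,|y|\}$ gives
$$\frac{c_k}2\|E+U\|_F^2\le\frac{3C_k}2\|E\|_F^2+2\varpi_k\sum_{i,j}\min\{|U_{ij}|,|(\Delta_k^*)_{ij}|\}.$$
Split the sum according to whether $|(\Delta_k^*)_{ij}|$ exceeds $t=\varpi_k/c_k$. This bounds it by $\sqrt{s_qt^{-q}}\,\|U\|_F+s_qt^{1-q}$. Solving the resulting quadratic inequality gives $\|U\|_F\le b\,\mathsf{Error}_\Delta$.

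By Theorem 4.4 of Beck and Teboulle (2009),
$$f_k(\widehat\Delta_k)-\min f_k\le4\|S_k\|\,\|\Delta_k^*+U\|_F^2/(N_l+1)^2.$$
Strong convexity then gives $\|\widehat\Delta_k-\Delta_k^*-U\|_F\le\sqrt{12\kappa_k}\,(\phi+\|U\|_F)/(N_l+1)\lesssim\mathsf{Error}_\Delta$. ∎

### S.4 Proofs of Primary Lemmas

**Proof of Lemma 1.** Put $Z=Y-A^*$, and write $I-P_B=(I-P)-(P_B-P)$ in the definition of $\mathcal P_B$. Since $(I-P)A^*=0$ and $B(I-Q_B)=0$,
$$\mathcal P_B(Y)-A^*=\big[PZ+(I-P)ZQ_B\big]+(P_B-P)(Y-B)(I-Q_B).$$
The bracket has $\diamond$-norm at most $\|Z\|_\diamond$. The last term has $\diamond$-norm at most $2\|P_B-P\|\,\|Y-B\|$. With $(A^*)^+$ the pseudoinverse, (F4) gives the usual projector bound (cf. Wei et al., 2016, Lemma 4.2):
$$\|P_B-P\|=\|(I-P_B)(A^*-B)(A^*)^+\|\le\|B-A^*\|/\sigma_*.\qquad∎$$

**Proof of Lemma 2.** (a) Write $Y_n=A_nM+\{A^*(I-M)+E_n\}$. Truncation does not increase the Frobenius norm, so
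$$\|A_{n+1}\|_F\le(1-\gamma)\|A_n\|_F+\sqrt{2r}\,(2\|A^*\|+\chi).$$
The claim follows by induction from $\|A_0\|_F\le2\sqrt r\|A^*\|$.

(b) Let $R_n$ be the claimed bound. Then
$$4\chi/\gamma\le R_n\le\gamma\sigma_*/16,\qquad R_{n+1}=(1-\gamma/2)R_n+2\chi.$$
We show by induction that $\|A_n-A^*\|_\diamond\le R_n$, which is clear for $n=0$. Note that a matrix of rank at most $r$ within $2R_n<\sigma_*$ of $A^*$ has rank exactly $r$.

The induction hypothesis gives
$$\|Y_n-A^*\|_\diamond\le(1-\gamma)R_n+2\chi\le(1-\gamma/2)R_n.$$
Apply Lemma 1 with $B=A_n$. Since $\|B-A^*\|\le R_n$ and $\|Y_n-B\|\le2R_n$, passing to $Y=\mathcal P_{A_n}(Y_n)$ adds at most $4R_n^2/\sigma_*\le\gamma R_n/4$ to the error. In particular $\|Y-A^*\|\le R_n$.

Now take $B=A_{n+1}=\mathrm{SVD}_r(Y)$. The row and column spaces of $Y-B$ are orthogonal to those of $B$, so $B=\mathcal P_B(Y)$. By (F4), $\|Y-B\|\le R_n$, and hence $\|B-A^*\|\le2R_n$. Lemma 1 again adds at most $\gamma R_n/4$. Altogether,
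$$\|A_{n+1}-A^*\|_\diamond\le(1-\gamma)R_n+2\chi+\gamma R_n/2=R_{n+1}.\qquad∎$$

**Proof of Lemma 3.** Up to the factor $1/(2\pi)$, the spectral density of $y_{k,t}$ is $\mathcal A_k(z)^{-1}\Sigma_k\{\mathcal A_k(z)^{-1}\}^\dagger$ on $|z|=1$. Its eigenvalues lie in $[c,C]$, so Parseval's identity gives (S.1). Applying the lower bound to $\epsilon_{k,t}=y_{k,t}-A_k^*x_{k,t}$ gives $cI\preceq\Sigma_k$, while $\Sigma_k\preceq\operatorname{var}(y_{k,t})\preceq CI$.

For the rest we use the classical Lyapunov argument. Drop the index $k$ and let $\Gamma=\operatorname{var}(x_t)$, so that $cI\preceq\Gamma\preceq CI$. Since $x_{t+j}-F^jx_t$ is independent of $x_t$,
$$\Gamma-F^j\Gamma(F^j)^\top=\operatorname{var}(x_{t+j}-F^jx_t)\succeq0.$$
The vectors $x_{t+p}$ and $x_t$ involve disjoint times. So for $j=p$, (S.1) bounds this matrix below by $cI\succeq\Gamma/\kappa$.

Thus $\widetilde F=\Gamma^{-1/2}F\Gamma^{1/2}$ satisfies $\|\widetilde F\|\le1$ and $\|\widetilde F^p\|\le\sqrt{1-1/\kappa}\le1-1/(2\kappa)$. Hence $\|F^j\|\le\sqrt\kappa\,\{1-1/(2\kappa)\}^{\lfloor j/p\rfloor}$, which gives both remaining claims. ∎

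**Proof of Lemma 4.** Let $z_{k,t}$ be $x_{k,t}$, $\epsilon_{k,t}$ or $\Delta_k^*x_{k,t}$, and let $\omega$ be $\sqrt p$, $1$ or $\zeta\sqrt p$, respectively. For unit vectors $v_1$ and $v_2$, write
$$(v_1^\top z_{k,t})_{k,t}=J_1\eta,\qquad(v_2^\top x_{k,t})_{k,t}=J_2\eta,$$
where $J_1$ and $J_2$ have $T$ rows. Summing variances gives $\|J_2\|_F^2\le CT$.

For $\alpha\in\mathbb R^T$, the norm $\|J_i^\top\alpha\|$ is the standard deviation of $\alpha^\top J_i\eta$. Split $x_{k,t}$ into its $p$ lags. The triangle inequality in $L^2$ and (S.1) give, for any vector $v$,
$$\operatorname{var}\Big(\sum_t\alpha_{k,t}\,v^\top x_{k,t}\Big)\le pC\|v\|^2\sum_t\alpha_{k,t}^2.$$
Since clients are independent and $\Lambda\le C$, we obtain $\|J_2\|\le\sqrt{pC}$ and $\|J_1\|\le\omega\sqrt C$. Hence $Q=J_1^\top J_2$ satisfies $\|Q\|_F\le\omega C\sqrt T$ and $\|Q\|\le\omega C\sqrt p$.

For any $0<u\le T/p$, (F1) now gives, with probability at least $1-2e^{-8u}$,
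$$\Big|\frac1T\sum_{k,t}v_1^\top\big(z_{k,t}x_{k,t}^\top-\mathbb Ez_{k,t}x_{k,t}^\top\big)v_2\Big|\le bC\sigma^2\omega\sqrt{u/T}.\tag{S.6}$$
Take a union bound over the three choices of $z$ and the nets in (F2). For $u\ge pd$, the failure probability is at most $6\cdot81^{pd}e^{-8u}\le e^{-u}$. The first choice bounds $S-\mathbb ES$, and the other two together bound $H-\mathbb EH$. ∎

## References

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43, 1535–1567.

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 183–202.

Cai, J.-F., Lu, X. and You, J. (2026). Near-optimal nonconvex matrix completion. arXiv:2609.17048.

Chen, K. and Zhu, Q. (2026). Private federated learning for high-dimensional time series. arXiv:2604.07135.

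Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9, 211–407.

Fan, Z., Zhang, X., Li, G. and Wang, D. (2026). Personalized federated vector autoregression with personalization diversity. arXiv:2610.04474.

Feldman, V. and Zrnic, T. (2020). Individual privacy accounting via a Rényi filter. arXiv:2008.11193.

Hall, R., Rinaldo, A. and Wasserman, L. (2011). Random differential privacy. arXiv:1112.2680.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Shen, Y., Li, J., Cai, J.-F. and Xia, D. (2025). Computationally efficient and statistically optimal robust high-dimensional linear regression. *Ann. Statist.* 53.

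Stewart, G. W. and Sun, J.-G. (1990). *Matrix Perturbation Theory*. Academic Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vu, T., Chunikhina, E. and Raich, R. (2020). Perturbation expansions and error bounds for the truncated singular value decomposition. arXiv:2009.07542.

Wei, K., Cai, J.-F., Chan, T. F. and Leung, S. (2016). Guarantees of Riemannian optimization for low rank matrix recovery. *SIAM J. Matrix Anal. Appl.* 37, 1198–1222.

Whitehouse, J., Ramdas, A., Rogers, R. and Wu, Z. S. (2022). Fully adaptive composition in differential privacy. arXiv:2203.05481.

Zha, M. (2024). Near-optimal differentially private low-rank trace regression with guaranteed private initialization. arXiv:2403.15999.
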